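\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ball}{\mathcal{B}_d}
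\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\diag}{\mathrm{diag}}

\title{Differentially Private Covariance Beyond Trace and Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for covariance estimation under concentrated differential privacy (zCDP) whose error is governed by the \emph{robust widths} of the data, that is, by how well unknown subspaces fit all but a few records. As a special case, the trace in the $\tilde{O}(d^{1/4}\sqrt{\tr}/\sqrt{n}+\sqrt{d}/n)$ bound of Dong, Liang and Yi can be replaced by the average \emph{fourth} power of the record norms. The general bound implies both their trace-sensitive and their tail-sensitive bound. It can be smaller than both by a factor of $\sqrt d$, even on full-rank data with unit norms, and it holds in all unitarily invariant norms at once. We also prove a matching lower bound in a neighborhood of every dataset. Apart from a negligible additive term, the two bounds are within a constant factor at small constant failure probability whenever $d=\Omega(\log\log n)$.
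\end{abstract}

\section{Introduction}

Let $\X\in\mathbb{R}^{d\times n}$, $d\ge 2$, be a dataset whose columns $X_1,\dots,X_n$, one record per individual, belong to the Euclidean unit ball $\Ball$. The task is to release $\bSigma=\bSigma(\X):=\frac1n\X\X^T$ under $\rho$-zCDP \cite{BS16}. Write $\tr=\frac1n\sum_i\|X_i\|_2^2$ for the trace of $\bSigma$. The main theorem of Dong, Liang and Yi \cite{DLY22} gives an estimate with Frobenius error\footnote{$\tilde O$ hides the privacy parameter and polylogarithmic factors. The symbols $O$, $\Omega$, $\Theta$, $C$, $c$ involve universal constants only.}
\begin{equation}\label{eq:dly1}
\tilde O\left(\frac{d^{1/4}\sqrt{\tr}}{\sqrt n}+\frac{\sqrt d}{n}\right).
\end{equation}
By clipping the records at a privately chosen radius $\tau$, they also obtain the tail-sensitive bound
\begin{equation}\label{eq:dly2}
\tilde O\left(\min_{\tau}\left[\min\left(\frac{\tau^2d}{n},\ \frac{\tau d^{1/4}\sqrt{\tr}}{\sqrt n}+\frac{\tau^2\sqrt d}{n}\right)+\gamma(\X,\tau)\right]+2^{-dn}\right),
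\end{equation}
where $\gamma(\X,\tau)=\frac1n\sum_{i:\|X_i\|_2>\tau}\|X_i\|_2^2$. They leave open whether these bounds are optimal, either in the worst case or instance by instance. We show that they are optimal in the worst case but can be polynomially loose on individual instances, and we give a bound that is tight around every instance. Pure-DP is deferred to Section~\ref{sec:pure}.

\subsection{A Width-sensitive Algorithm}

Fix a failure probability $\beta\in(0,1)$ and an integer $L\ge1$, the number of scales the algorithm examines. Set
\begin{equation}\label{eq:m}
D=d+\log(5L^2/\beta),\qquad m=\left\lceil\sqrt{D/\rho}\,\right\rceil .
\end{equation}
In this introduction we assume $\rho\le d$ and $\log(L/\beta)=O(d)$, so that $m=\Theta(\sqrt{d/\rho})$. For constant $\beta$ and $d=\Omega(\log\log n)$, this allows $L=\Theta(\log n)$. Informally, $m$ is the number of copies of a vector that a zCDP mechanism needs in order to find it.

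For $j\ge 1$, define the $j$th \emph{robust width} of $\X$ by
\begin{equation}\label{eq:width}
r_j(\X)=\min\Big\{\max_{i\notin J}\dist(X_i,F)\ :\ m\cdot\dim F+|J|<j\Big\}.
\end{equation}
Here $F$ ranges over linear subspaces of $\mathbb{R}^d$, $J$ ranges over subsets of $\{1,\dots,n\}$, and an empty maximum is $0$. This is a Kolmogorov width in which one dimension may be traded for $m$ outliers. The sequence is nonincreasing. Taking $F=\{0\}$ shows that $r_j$ is at most the $j$th largest record norm, and $r_j=0$ for $j>\min(n,dm)$.

For a nonincreasing nonnegative sequence $a=(a_1,a_2,\dots)$, padded with zeros, let
\begin{equation}\label{eq:R}
\bR_m(a)=\frac1n\diag(b_1,\dots,b_d),\qquad b_k=\sum_{(k-1)m<j\le km}a_j^2 ,
\end{equation}
and put $\bR(\X)=\bR_m(r(\X))$. Our algorithm, which is told nothing about the widths or the subspaces, returns with probability $1-\beta$ an estimate satisfying
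\begin{equation}\label{eq:main}
\|\widetilde\bSigma-\bSigma\|\le C\,\|\bR(\X)\|+4^{-L}
\end{equation}
in the Frobenius norm, the spectral norm, and every other unitarily invariant norm (Theorem~\ref{th:main}).

The algorithm has two steps. The first finds a growing chain of subspaces that approximate most records to within $\frac12,\frac14,\frac18,\dots$. The second cuts $\bSigma$ into blocks along this chain and gives each block its own noise level. Splitting the privacy budget evenly among the scales would cost a power of $L$. Instead, in the first step a record spends budget only while it is badly approximated, and a determinant argument shows that few records ever run out.

\paragraph{Implication to trace- and tail-sensitive bounds.}
Omitting the $4^{-L}$ term, \eqref{eq:main} implies a Frobenius error of
\begin{equation}\label{eq:F}
O\left(\min_F\left[\frac{\sqrt{d\cdot\dim F}}{\sqrt\rho\, n}+\frac{d^{1/4}}{\rho^{1/4}\sqrt n}\sqrt{\frac1n\sum_i\dist(X_i,F)^4}\,\right]\right).
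\end{equation}
The choice $F=\mathbb{R}^d$ gives the error of the Gaussian mechanism. The choice $F=\{0\}$ gives the first term of \eqref{eq:dly1} with $\frac1n\sum_i\|X_i\|_2^4$ in place of $\tr$. The bound \eqref{eq:dly2} follows from \eqref{eq:main} as well (Corollary~\ref{cor:upper}).

There are two separate sources of gain. If the $j$th record has norm $j^{-1/4}$, using all scales instead of one clipping radius improves \eqref{eq:dly2} by a factor of $\widetilde\Omega(d^{1/4})$, whatever the directions of the records (Example~\ref{ex:norms}). If the records are unit vectors in an unknown ellipsoid with semi-axes $2k^{-1/3}$, $k=1,\dots,d$, the error drops from $d/n$ to $\sqrt d/n$, the worst-case cost of estimating a mean (Example~\ref{ex:ellipsoid}).

\subsection{A Matching Lower Bound}

Fix any $\X$ and number its records by decreasing norm. Consider the datasets obtained by moving each $X_j$ a distance of at most $r_j(\X)/100$ without increasing its norm. Thus at most $dm$ records move, each by at most one percent of its length. We show that every $\rho$-zCDP mechanism, even one designed for $\X$, has error $\Omega(\|\bR(\X)\|)$ with constant probability on one of these datasets. Our algorithm has error $O(\|\bR(\X)\|)+4^{-L}$ on each of them (Theorem~\ref{th:lower}).

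\paragraph{Implication to worst-case bounds.}
The same argument shows that the optimal Frobenius error over datasets with $\tr\le t$ is
\begin{equation}\label{eq:minimax}
\Theta\left(\min\left(t,\ \frac{d^{1/4}\sqrt t}{\rho^{1/4}\sqrt n},\ \frac{d}{\sqrt\rho\,n}\right)\right).
\end{equation}
At $t=1$ this closes, under zCDP, the gap that \cite{DLY22} leave for $\sqrt n<d<n^2$. It also shows that any improvement of their results has to use more about the data than its trace.

\section{Related Work}

The Gaussian mechanism for covariance was analyzed in \cite{DTTZ14}, and trace-sensitive bounds go back to Amin et al.~\cite{ADK19}. The worst-case form of \eqref{eq:dly1} is also attained by the projection mechanism \cite{NTZ13}, as explained in \cite{DLY22}. We know of no published improvement of \eqref{eq:dly1} or \eqref{eq:dly2} for arbitrary data in the ball under zCDP. Under approximate-DP, the error $d/n$ is known to be necessary in low dimension \cite{KRSU10}, and Narayanan \cite{Nar23} proves a lower bound of $\widetilde\Omega(\min(1/\sqrt d,\,d/n))$, which is tight for $d\le n^{2/3}$. Our lower bounds use group privacy and are not claimed for approximate-DP.

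Under pure-DP, Nikolov \cite{Nik23} obtained the optimal worst-case Frobenius error, and d'Orsi and Novikov \cite{DN25} made it trace-sensitive. The closest recent work is that of d'Orsi, Novikov and McKelvie \cite{DNM26}, who determine the optimal pure-DP error in all Schatten norms as a function of the trace. Two of our ingredients appear there. One is that soft thresholding controls the spectral and nuclear errors together. The other is a hard instance that places a random matrix in an off-diagonal block of $\bSigma$; we use a weighted version with a different analysis. Their bounds depend on the data only through the trace.

Shrinking the data along privately discovered directions is the idea behind the recursive preconditioner of Kamath et al.~\cite{KLSU19} for Gaussian samples. Mahpud and Sheffet \cite{MS25} extend it to subsamplable inputs. Private algorithms are also known for recovering a subspace under a spectral gap \cite{SS21,Tsf24}, and for enclosing ellipsoids under a non-degeneracy condition \cite{MOS26}. Our guarantee needs none of these assumptions. Adapting the noise to an orthogonal decomposition of a \emph{public} domain is done in \cite{NTZ13}, and splitting records by dyadic magnitude is used for private sums in \cite{DLF24}. Our subspace search combines the individual privacy accounting of Feldman and Zrnic \cite{FZ21} with the log-determinant analysis of the second-order perceptron \cite{CCG05}.

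Instance optimality has been defined in several ways for private estimation \cite{AD20,HLY21,DKSS23}, usually through neighborhoods in which a few records are replaced or removed. Our neighborhood moves more records, each by a small amount, and our optimality claim refers to that neighborhood.

\section{Preliminaries}

\subsection{Differential Privacy}

Two datasets are neighbors, written $\X\sim\X'$, if they agree in all columns but one.

\begin{definition}[\cite{DMNS06,BS16}]
A mechanism $\M$ is $\varepsilon$-DP (pure-DP) if $\Pr[\M(\X)\in S]\le e^\varepsilon\Pr[\M(\X')\in S]$ for all $\X\sim\X'$ and all events $S$. It is $\rho$-zCDP if, for all $\X\sim\X'$ and $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\M(\X)$ and $\M(\X')$ is at most $\rho\alpha$.
\end{definition}

\begin{lemma}[Composition and group privacy \cite{DMNS06,BS16}]\label{lm:dp}
Both notions are preserved by post-processing, and their parameters add under adaptive composition. If two inputs differ in at most $q$ columns, the KL divergence between the outputs is at most $\rho q^2$ under $\rho$-zCDP, and at most $\varepsilon q$ under $\varepsilon$-DP.
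\end{lemma}

The next lemma is a Gaussian mechanism in which each record has its own budget. It is a form of the individual filter of \cite{FZ21}, and we prove the version we need.

\begin{lemma}\label{lm:filter}
Suppose that in each of finitely many rounds $t$ a mechanism releases the vector $Y_t=\sum_i f_t(X_i;Y_{<t})+\mathcal N(0,\bI)$, with fresh noise. If $\sum_t\|f_t(x;y_{<t})\|_2^2\le\Delta^2$ for every $x\in\Ball$ and every sequence $y$, then the mechanism is $2\Delta^2$-zCDP.
\end{lemma}

\begin{proof}
Let $p_t,p'_t$ be the densities of $Y_t$ given $y_{<t}$ under two neighbors, and let $\delta_t(y_{<t})$ be the difference of their means. Only the changed record contributes to $\delta_t$, so $\sum_t\|\delta_t\|_2^2\le4\Delta^2$ for every $y$. Completing the square gives $p_t^\alpha (p'_t)^{1-\alpha}=e^{\alpha(\alpha-1)\|\delta_t\|_2^2/2}g_t$, where $g_t$ is a probability density in $y_t$ for each $y_{<t}$. Hence $\int\prod_tp_t^\alpha (p'_t)^{1-\alpha}\le e^{2\alpha(\alpha-1)\Delta^2}$.
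\end{proof}

\subsection{Matrix Norms}

We write $\|\bA\|_2$ for the spectral norm and $\|\bA\|_{(s)}$ for the sum of the $s$ largest singular values. Thus $\|\bA\|_{(d)}$ is the nuclear norm. A norm $\|\cdot\|$ without subscript is any unitarily invariant norm on $d\times d$ matrices, scaled so that $\|\diag(1,0,\dots,0)\|=1$. Smaller matrices are padded with zeros. We put $\sym(\bA)=(\bA+\bA^T)/2$. For symmetric $\bA$, the matrix $(\bA)_+$ is obtained by replacing negative eigenvalues with zero.

\begin{lemma}[{\cite[Chapter IV]{Bha97}}]\label{lm:norms}
If $\|\bA\|_{(s)}\le\|\bB\|_{(s)}$ for $s=1,\dots,d$, then $\|\bA\|\le\|\bB\|$. Moreover, $\|\bA\bB\|\le\|\bA\|_2\|\bB\|$, and passing to a submatrix or to the diagonal part does not increase $\|\cdot\|$.
\end{lemma}

We also use a standard property of soft thresholding (compare \cite{DNM26}).

\begin{lemma}\label{lm:soft}
Let $\bA\succeq0$, let $\bW$ be symmetric with $\|\bW\|_2\le\zeta$, and let $\widetilde\bA=(\bA+\bW-\zeta\bI)_+$. Then $\|\widetilde\bA-\bA\|_{(s)}\le2\min(s\zeta,\tr[\bA])$ for all $s$.
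\end{lemma}

\begin{proof}
All eigenvalues of $\bA+\bW$ are at least $-\zeta$, so thresholding moves each by at most $\zeta$. Thus $\|\widetilde\bA-\bA\|_2\le2\zeta$. By Weyl's inequality each eigenvalue of $\widetilde\bA$ is at most the corresponding eigenvalue of $\bA$, so $\|\widetilde\bA-\bA\|_{(d)}\le\tr[\widetilde\bA]+\tr[\bA]\le2\,\tr[\bA]$.
\end{proof}

\subsection{Concentration Inequalities}

\begin{lemma}[\cite{LT91,Ver18}]\label{lm:conc}
Let $\bG$ be a $p\times k$ matrix with independent $\mathcal N(0,1)$ entries.
\begin{enumerate}
\item[(a)] $\E\|\bG\|_2\le\sqrt p+\sqrt k$. If $f$ is $K$-Lipschitz in the Frobenius norm, then $f(\bG)\le\E f(\bG)+K\sqrt{2t}$ with probability at least $1-e^{-t}$.
\item[(b)] (L\'evy) The partial sums $S_t$ of independent, symmetrically distributed random vectors satisfy $\Pr[\max_{t\le T}|S_t|>u]\le2\Pr[|S_T|>u]$ for any norm $|\cdot|$.
\item[(c)] If $k\le p$ and $\bU$ is a $p\times k$ matrix with independent entries uniform on $[-p^{-1/2},p^{-1/2}]$, then $\E\|\bU\|_2\le C_1$ for a universal constant $C_1$.
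\end{enumerate}
\end{lemma}

From now on, each occurrence of $\bG$ in an algorithm is a fresh $d\times d$ standard Gaussian matrix. Since $D\ge d$, part (a) gives
\begin{equation}\label{eq:gauss}
\Pr\big[\|\bG\|_2>3.5\sqrt D\,\big]\le e^{-D}.
\end{equation}

\section{Width-sensitive Algorithm}

We first show how to estimate $\bSigma$ given a chain of subspaces, and then how to find a good chain privately. Throughout, $D$ and $m$ are as in \eqref{eq:m}, with no restriction on $\rho$, $L$ or $\beta$.

\subsection{Layered Covariance}

A \emph{layering} is a sequence of orthogonal projections $\bP_0,\dots,\bP_{L-1}$, possibly zero, with mutually orthogonal ranges. Let $d_l$ be the rank of $\bP_l$, and let $\bQ_l=\bI-\sum_{h<l}\bP_h$ for $0\le l\le L$. The \emph{depth} of $x\in\Ball$ is the largest $g\in\{0,\dots,L\}$ such that $\|\bQ_lx\|_2\le2^{-l}$ for all $l\le g$. Let $n_l$ be the number of records of depth $l$. A vector $x$ of depth $g$ decomposes as
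\begin{equation}\label{eq:split}
x=\bQ_gx+\sum_{l<g}\bP_lx,\qquad\text{where }\|\bQ_gx\|_2\le2^{-g}\text{ and }\|\bP_lx\|_2\le\|\bQ_lx\|_2\le2^{-l}\text{ for }l<g.
\end{equation}
Let $\mathcal L=\{l:d_l>0\}$ and define
\begin{align*}
\bA_l&=\sum_{i:\,\dep(X_i)=l}\bQ_lX_iX_i^T\bQ_l &&(0\le l\le L),\\
\bB_{lh}&=\sum_{i:\,\dep(X_i)>h}\bP_lX_iX_i^T\bP_h &&(l,h\in\mathcal L,\ l\le h),\\
\bC_{lh}&=\sum_{i:\,\dep(X_i)=h}\bP_lX_iX_i^T\bQ_h &&(l\in\mathcal L,\ l<h\le L).
\end{align*}
Expanding each $X_iX_i^T$ by \eqref{eq:split} gives the identity
\begin{equation}\label{eq:identity}
n\bSigma=\sum_{l=0}^L\bA_l+\sym\Big(\sum_l\bB_{ll}+2\sum_{l<h}\bB_{lh}+2\sum_{l<h}\bC_{lh}\Big).
\end{equation}

$\mathrm{LayeredCov}$ (Algorithm~\ref{alg:layered}) drops $\bA_L$ and privatizes the other blocks. A record contributes to just one $\bA_l$, but it may contribute to every $\bB_{lh}$. We share the budget among the latter according to their dimensions, which sum to at most $d$. If $\mathcal L\neq\emptyset$, set
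\[
l_0=\min\mathcal L,\qquad \pi_l=\frac{d_l}{D}+2^{l_0-l}\quad(l\in\mathcal L),\qquad\text{so that}\quad\sum_l\pi_l\le3 .
\]

\begin{algorithm}[ht]
\caption{$\mathrm{LayeredCov}$}\label{alg:layered}
\begin{algorithmic}[1]
\REQUIRE data $\X\in\Ball^n$; a layering $\bP_0,\dots,\bP_{L-1}$; parameters $\rho,\beta$.
\STATE $\nu\gets8/\sqrt\rho$, and $\nu_{lh}\gets\nu\,4^{-l}\,2^{(l-h)/2}$ for $l\le h$
\STATE $\widetilde\bA_l\gets\big(\bA_l+\nu4^{-l}\sym(\bG)-28m\,4^{-l}\bI\big)_+$ for each $l<L$
\STATE $\widetilde\bB_{lh}\gets\bP_l\big(\bB_{lh}+\nu_{lh}(\pi_l+\pi_h)^{-1/2}\,\bG\big)\bP_h$ for each block $\bB_{lh}$
\STATE $\widetilde\bC_{lh}\gets\bP_l\big(\bC_{lh}+\nu_{lh}\bG\big)\bQ_h$ for each block $\bC_{lh}$
\RETURN $\widetilde\bSigma=\frac1n\sum_{l<L}\widetilde\bA_l+\frac1n\sym\big(\sum_l\widetilde\bB_{ll}+2\sum_{l<h}\widetilde\bB_{lh}+2\sum_{l<h}\widetilde\bC_{lh}\big)$
\end{algorithmic}
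\end{algorithm}

\begin{lemma}\label{lm:layered}
For every fixed layering, $\mathrm{LayeredCov}$ is $\frac\rho2$-zCDP. For every $\X\in\Ball^n$, with probability at least $1-\frac\beta2$, for all $s=1,\dots,d$,
\[
\|\widetilde\bSigma-\bSigma\|_{(s)}\le\frac Cn\sum_{l<L}4^{-l}\min(sm,\ md_l+n_l)+4^{-L}.
\]
\end{lemma}

\begin{proof}
\emph{Privacy.} Divide each privatized block by the coefficient of its Gaussian matrix, and consider a record of depth $g$. By \eqref{eq:split}, its contribution to the rescaled blocks has squared Frobenius norm at most $\nu^{-2}$ for $\bA_g$, at most $\nu^{-2}2^{l-g}$ for $\bC_{lg}$, and at most $\nu^{-2}2^{l-h}(\pi_l+\pi_h)$ for $\bB_{lh}$. It contributes to no other block. The total is at most
\[
\nu^{-2}\Big(1+1+4\sum_l\pi_l\Big)\le14\nu^{-2}\le\rho/4 .
\]
Lemma~\ref{lm:filter} with a single round, followed by post-processing, gives $\frac\rho2$-zCDP.

\emph{Utility.} Suppose that every $\bG$ drawn in lines 2 and 4 has spectral norm at most $3.5\sqrt D$. Since $3.5\nu\sqrt D\le28m$ and $\tr[\bA_l]\le n_l4^{-l}$, Lemma~\ref{lm:soft} gives
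\begin{equation}\label{eq:errA}
\|\widetilde\bA_l-\bA_l\|_{(s)}\le2\cdot4^{-l}\min(28sm,\,n_l).
\end{equation}
Put $u_l=\min(s,d_l)$. The error in $\bC_{lh}$ has rank at most $d_l$, so
\begin{equation}\label{eq:errC}
\|\widetilde\bC_{lh}-\bC_{lh}\|_{(s)}\le3.5\,\nu_{lh}\sqrt D\,u_l .
\end{equation}
The matrix $\bP_l\bG\bP_h$ also has rank at most $d_l$. Hence $\bG\mapsto\|\bP_l\bG\bP_h\|_{(s)}$ is $\sqrt{u_l}$-Lipschitz, and its mean is at most $u_l(\sqrt{d_l}+\sqrt{d_h})\le u_l\sqrt{2D(\pi_l+\pi_h)}$. By Lemma~\ref{lm:conc}(a) and $\pi_l\ge2^{l_0-l}$, for each $(l,h,s)$, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:errB}
\|\widetilde\bB_{lh}-\bB_{lh}\|_{(s)}\le\nu_{lh}\sqrt{2D}\Big(u_l+\sqrt{u_l2^{l-l_0}}\Big)\le\nu_{lh}\sqrt{2D}\big(2u_l+2^{l-l_0}\big).
\end{equation}
We have used at most $(d+2)L^2$ events, each failing with probability at most $e^{-D}$. The total failure probability is at most $(d+2)e^{-d}\beta/5\le\beta/2$.

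Now $\sum_{h\ge l}\nu_{lh}\sqrt D\le Cm4^{-l}$, and $\sum_{l\ge l_0}4^{-l}2^{l-l_0}\le2\cdot4^{-l_0}u_{l_0}$ because $u_{l_0}\ge1$. So \eqref{eq:errC} and \eqref{eq:errB}, summed over all blocks, give at most $Cm\sum_l4^{-l}u_l$. Adding \eqref{eq:errA} and $\|\bA_L\|_{(s)}\le n4^{-L}$, and using \eqref{eq:identity}, proves the claim.
\end{proof}

\subsection{Private Layers: Finding the Subspaces}

Lemma~\ref{lm:layered} asks for a layering that makes $md_l+n_l$ small at every level. The natural benchmark at radius $\tau$ is
\[
\kappa(\tau)=\min_F\Big(m\cdot\dim F+\big|\{i:\dist(X_i,F)>\tau\}\big|\Big).
\]
The minimum in \eqref{eq:width} is attained, by compactness of the set of subspaces of each dimension. Therefore $r_j(\X)\le\tau$ if and only if $\kappa(\tau)<j$, that is,
\begin{equation}\label{eq:kappa}
\kappa(\tau)=|\{j:r_j(\X)>\tau\}| .
\end{equation}

$\mathrm{PrivLayers}$ (Algorithm~\ref{alg:layers}) builds one projection per level. At level $l$ it accumulates a noisy sum of outer products of the rescaled residuals $y_i=2^l\bQ_lX_i$. A record takes part in a round only if its residual lies outside an ellipsoid defined by the current sum. A counter $c_i$, which is never reset or released, limits each record to $T$ rounds over the whole execution.

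\begin{algorithm}[ht]
\caption{$\mathrm{PrivLayers}$}\label{alg:layers}
\begin{algorithmic}[1]
\REQUIRE data $\X\in\Ball^n$; parameters $\rho,\beta,L$.
\STATE $T\gets\lceil n/m\rceil$, \ $\sigma\gets2\sqrt{T/\rho}$, \ $\theta\gets7mT$, \ $\bQ_0\gets\bI$, \ $c_i\gets0$ for all $i$
\FOR{$l=0,\dots,L-1$}
\STATE $\widetilde\bH_0\gets\mathbf 0$, and $y_i\gets2^l\bQ_lX_i$ for all $i$
\FOR{$t=1,\dots,T$}
\STATE $V_t\gets\{i:\ c_i<T,\ \ \|y_i\|_2\le1,\ \ 24\theta\,y_iy_i^T\not\preceq\widetilde\bH_{t-1}+2\theta\bI\}$
\STATE $c_i\gets c_i+1$ for all $i\in V_t$
\STATE $\widetilde\bH_t\gets\widetilde\bH_{t-1}+\bQ_l\,\sym\big(\sum_{i\in V_t}y_iy_i^T+\sigma\bG\big)\bQ_l$
\ENDFOR
\STATE $\bP_l\gets$ the projection onto the span of the eigenvectors of $\widetilde\bH_T$ with eigenvalue $>2\theta$
\STATE $\bQ_{l+1}\gets\bQ_l-\bP_l$
\ENDFOR
\RETURN $\bP_0,\dots,\bP_{L-1}$
\end{algorithmic}
\end{algorithm}

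The range of $\widetilde\bH_T$ lies in that of $\bQ_l$, so the output is always a layering. There are $LT$ rounds, and each can be carried out with one eigendecomposition and $O(nd^2+d^3)$ further arithmetic operations.

\begin{lemma}\label{lm:layers}
$\mathrm{PrivLayers}$ is $\frac\rho2$-zCDP. For every $\X\in\Ball^n$, with probability at least $1-\frac\beta2$, its output satisfies
\[
md_l+n_l\le C\sum_{h=0}^l\kappa(2^{-h-4})\qquad\text{for all }l<L .
\]
\end{lemma}

\begin{proof}
\emph{Privacy.} Regard $\sigma^{-1}\sum_{i\in V_t}y_iy_i^T+\bG$ as the output of a round. The matrices $\widetilde\bH_t,\bP_l,\bQ_l$ are functions of these outputs. By induction, $y_i$, $c_i$ and the membership of $i$ in $V_t$ depend only on $X_i$ and the earlier outputs. Whatever those outputs are, a record contributes in at most $T$ rounds, each time with Frobenius norm at most $1/\sigma$. Lemma~\ref{lm:filter} applies with $\Delta^2=T/\sigma^2=\rho/4$.

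\emph{Noise.} Within level $l$, let $\bH_t=\sum_{t'\le t}\sum_{i\in V_{t'}}y_iy_i^T$ be the noiseless sum, and let $M_l=\sum_{t}|V_t|$. Note that $\tr[\bH_T]\le M_l$. We have $3.5\sigma\sqrt{TD}\le\theta$. So \eqref{eq:gauss} and Lemma~\ref{lm:conc}(b) show that, with probability at least $1-2Le^{-D}\ge1-\beta/2$,
\begin{equation}\label{eq:good}
\|\widetilde\bH_t-\bH_t\|_2\le\theta\qquad\text{in every round of every level.}
\end{equation}
The rest of the proof is deterministic given \eqref{eq:good}.

\emph{Step 1: a record with $c_i<T$ at the end of level $l$ has depth at least $l+1$.}
By induction on $l$, such a record has depth at least $l$, so $\|y_i\|_2\le1$ at level $l$. As $c_i<T$, it is absent from some $V_t$ of this level, and only the third condition in line 5 can have excluded it. Using \eqref{eq:good} twice and $\bH_{t-1}\preceq\bH_T$, we get
\[
24\theta\,y_iy_i^T\preceq\widetilde\bH_{t-1}+2\theta\bI\preceq\widetilde\bH_T+4\theta\bI .
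\]
Evaluate these quadratic forms at $v=(\bI-\bP_l)y_i=2^l\bQ_{l+1}X_i$. We have $v^Ty_i=\|v\|_2^2$, and $v^T\widetilde\bH_Tv\le2\theta\|v\|_2^2$ by the choice of $\bP_l$. Hence $24\|v\|_2^4\le6\|v\|_2^2$, which says that $\|\bQ_{l+1}X_i\|_2\le2^{-l-1}$.

It follows that every record of depth $l<L$ has $c_i=T$ at the end of level $l$, so $Tn_l\le\sum_{h\le l}M_h$. Also, by \eqref{eq:good} and Weyl's inequality, $\bH_T$ has at least $d_l$ eigenvalues above $\theta$, so $7mTd_l\le M_l$. Together,
\begin{equation}\label{eq:cost}
md_l+n_l\le\frac2T\sum_{h\le l}M_h .
\end{equation}

\emph{Step 2: $M_l\le CT\kappa(2^{-l-4})$.}
Put $\bK_t=\bH_t+\theta\bI$. Since $\bK_t-\bK_{t-1}\preceq n\bI\preceq\theta\bI\preceq\bK_{t-1}$, we have
\[
\tfrac12\bK_t\preceq\bK_{t-1}\preceq\widetilde\bH_{t-1}+2\theta\bI .
\]
So every $i\in V_t$ has $48\theta\,y_iy_i^T\not\preceq\bK_t$, or equivalently $y_i^T\bK_t^{-1}y_i>1/(48\theta)$. Concavity of $\log\det$ gives $\tr[\bK_t^{-1}(\bK_t-\bK_{t-1})]\le\log\det\bK_t-\log\det\bK_{t-1}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bH_T$. Summing over $t$,
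\begin{equation}\label{eq:potential}
\frac{M_l}{48\theta}\le\sum_{j=1}^d\log(1+\lambda_j/\theta).
\end{equation}

Let $F$ attain $\kappa(2^{-l-4})=mk+z$, where $k=\dim F$ and $z$ records are farther than $2^{-l-4}$ from $F$. Let $\mathbf\Pi$ project onto the orthogonal complement of the subspace $\bQ_lF$; its rank is at least $d-k$. Every record other than those $z$ has $\|\mathbf\Pi y_i\|_2\le2^l\dist(X_i,F)\le1/16$. Each of the $z$ exceptions takes part in at most $T$ rounds, and only if $\|y_i\|_2\le1$. Therefore
\[
\sum_{j>k}\lambda_j\le\tr[\mathbf\Pi\bH_T]\le\frac{M_l}{256}+zT .
\]
In \eqref{eq:potential}, use $\log(1+x)\le x$ for $j>k$. For $j\le k$, use $\log(1+x)\le\log256+\log(1+x/256)\le6+x/256$ and $\sum_j\lambda_j\le M_l$. After multiplying by $\theta$,
\[
\frac{M_l}{48}\le6k\theta+zT+\frac{M_l}{128}.
\]
Thus $M_l\le77\,T(42mk+z)\le CT\kappa(2^{-l-4})$. Substituting into \eqref{eq:cost} completes the proof.
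\end{proof}

\subsection{Error Bounds}

Our algorithm $\mathrm{WidthCov}$ runs $\mathrm{PrivLayers}$ and passes the resulting layering to $\mathrm{LayeredCov}$. Its running time is polynomial in $n$, $d$ and $L$.

\begin{theorem}\label{th:main}
For all $\rho>0$, $\beta\in(0,1)$ and $L\ge1$, $\mathrm{WidthCov}$ is $\rho$-zCDP. For every $\X\in\Ball^n$, with probability at least $1-\beta$, its output satisfies
\[
\|\widetilde\bSigma-\bSigma\|\le C\,\|\bR(\X)\|+4^{-L}
\]
simultaneously for all unitarily invariant norms, where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Privacy follows by composition. The conclusions of Lemmas~\ref{lm:layered} and~\ref{lm:layers} both hold with probability at least $1-\beta$. Write $r_j=r_j(\X)$. The function $\min(sm,\cdot)$ is subadditive, and $\sum_{l\ge h}4^{-l}\le\frac43\cdot4^{-h}$. Together with \eqref{eq:kappa}, this gives
\begin{align}
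\sum_{l<L}4^{-l}\min(sm,\,md_l+n_l)
&\le C\sum_{h\ge0}4^{-h}\min\big(sm,\,\kappa(2^{-h-4})\big)\nonumber\\
&=C\sum_{j\le sm}\ \sum_{h\ge0:\ 2^{-h}<16r_j}4^{-h}\ \le\ C'\sum_{j\le sm}r_j^2 .\label{eq:sum}
\end{align}
The last sum equals $n\|\bR(\X)\|_{(s)}$. Hence $\|\widetilde\bSigma-\bSigma\|_{(s)}\le\|C''\bR(\X)+\diag(4^{-L},0,\dots,0)\|_{(s)}$ for every $s$. Now apply Lemma~\ref{lm:norms} and the triangle inequality.
\end{proof}

\paragraph{Remark}
If only the norms are to be exploited, $\mathrm{PrivLayers}$ can be skipped. With all $\bP_l=\mathbf 0$, $\mathrm{LayeredCov}$ groups the records by dyadic norm and thresholds one noisy matrix per group, using $L$ eigendecompositions in total. Let $a_j$ be the $j$th largest norm. Then $n_l\le|\{j:a_j>2^{-l-1}\}|$ for $l<L$, and the computation in \eqref{eq:sum} gives error $C\|\bR_m(a)\|+4^{-L}$.

\medskip
The following estimates make the Frobenius bound explicit.

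\begin{corollary}\label{cor:upper}
With probability at least $1-\beta$, the Frobenius error of $\mathrm{WidthCov}$ is at most $4^{-L}$ plus $C$ times each of the following quantities:
\begin{enumerate}
\item[(a)] $\frac1n\big(m^2\dim F+m\sum_i\dist(X_i,F)^4\big)^{1/2}$, for any subspace $F$;
\item[(b)] $\min\big(\tau^2m\sqrt d/n,\ \tau\sqrt{m\cdot\tr/n}\big)+\gamma(\X,\tau)$, for any $\tau\ge0$;
\item[(c)] $\frac mn\big(\sum_k\alpha_k^4\big)^{1/2}$, if some centered ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_d$ contains the records.
\end{enumerate}
\end{corollary}

\begin{proof}
We bound $n\|\bR(\X)\|_F=(\sum_kb_k^2)^{1/2}$, with $b_k$ as in \eqref{eq:R}.

(a) The first $\dim F$ of the $b_k$ are at most $m$ each. For the others, Cauchy--Schwarz bounds $b_k^2$ by $m$ times the sum of $r_j^4$ over the block. Finally, $r_{m\dim F+j}$ is at most the $j$th largest distance from a record to $F$.

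(b) Replace $r_j$ by the $j$th largest norm, and split each block sum into the terms from norms at most $\tau$ and the rest. The first parts are at most $m\tau^2$ each and sum to at most $n\cdot\tr$. Their Euclidean norm is thus at most $\min(m\tau^2\sqrt d,\ \tau\sqrt{mn\cdot\tr})$. The second parts sum to at most $n\gamma(\X,\tau)$.

(c) Taking $F$ to be the span of the $k-1$ longest axes gives $r_j\le\alpha_k$ for $j>(k-1)m$. So $b_k\le m\alpha_k^2$.
\end{proof}

Part (a) gives \eqref{eq:F}. For $L=dn$ we have $m=\tilde O(\sqrt d)$, so part (b) gives \eqref{eq:dly2}, and also \eqref{eq:dly1} by taking $\tau=1$. The next two examples show polynomial gains. In both, $\rho$ and $\beta$ are constants, $n=d^2$ and $L=\lceil\log_2n\rceil$, so $m=\Theta(\sqrt d)$.

\begin{example}\label{ex:norms}
Let $\|X_j\|_2=j^{-1/4}$, with arbitrary directions. Part (a) with $F=\{0\}$ gives error $O(d^{1/4}\sqrt{\log n}/n)$. In contrast, the expression in \eqref{eq:dly2} is at least $\sqrt d/n$. Indeed, if $\tau<d^{-1/4}$, then $n\gamma(\X,\tau)\ge\sum_{j\le d}j^{-1/2}\ge\sqrt d$. If $\tau\ge d^{-1/4}$, then both $\tau^2d$ and $\tau d^{1/4}\sqrt{n\cdot\tr}$ are at least $\sqrt d$, because $n\cdot\tr\ge\sqrt n=d$.
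\end{example}

\begin{example}\label{ex:ellipsoid}
Let the records be any unit vectors in a centered ellipsoid of unknown orientation with semi-axes $\alpha_k=2k^{-1/3}$. This ellipsoid contains an open piece of the sphere, so $\bSigma$ can have full rank. Part (c) gives error $O(\sqrt d/n)$. Here $\tr=1$ and $\gamma(\X,\tau)=1$ for all $\tau<1$, so the expression in \eqref{eq:dly2} is $\Theta(d/n)$.
\end{example}

\section{Lower Bound}

\subsection{Records with Bounded Norms}

For $1\ge a_1\ge\dots\ge a_n\ge0$, let $\mathcal Z(a)$ be the set of datasets $\bZ$ with $\|Z_j\|_2\le a_j$ for all $j$. The hard instance below is a weighted form of the one in \cite{DNM26}. Its analysis starts from the mutual information consequence of group privacy, as in \cite{BS16}.

\begin{lemma}\label{lm:lower}
Let $q\ge1$ be an integer. Let $\M$ be a mechanism on $\mathcal Z(a)$ whose outputs have KL divergence at most $8d$ whenever the inputs differ in at most $q$ columns. For every unitarily invariant norm there is a $\bZ\in\mathcal Z(a)$ such that, with probability at least $c$,
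\[
\|\M(\bZ)-\bSigma(\bZ)\|\ge c\,\|\bR_q(a)\|,
\]
where $c>0$ is universal. Moreover, $\|\bR_q(a)\|\ge\frac qm\|\bR_m(a)\|$ for all integers $m\ge q$.
\end{lemma}

\begin{proof}
The average of $a_j^2$ over the $k$th block of length $m$ is $\int_{k-1}^ka_{\lceil mt\rceil}^2\,dt$, which is nonincreasing in $m$. This proves the last statement.

Let $k=\lfloor d/2\rfloor$ and $p=d-k$, and let $\bS$ be the leading $k\times k$ block of $\bR_q(a)$. The diagonal of $\bR_q(a)$ is nonincreasing and $d\le3k$, so $\|\bS\|\ge\frac13\|\bR_q(a)\|$. We may assume $\bS\ne\mathbf 0$. Draw $\bU$ as in Lemma~\ref{lm:conc}(c), with columns $u_1,\dots,u_k$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Set
\[
Z_j=\frac{a_j}{\sqrt2}\begin{pmatrix}u_g\\ e_g\end{pmatrix}\quad\text{if }g=\lceil j/q\rceil\le k,\qquad Z_j=0\quad\text{otherwise}.
\]
Then $\bZ\in\mathcal Z(a)$, and the upper right $p\times k$ block of $\bSigma(\bZ)$ is $\frac12\bU\bS$. Let $\bY=\M(\bZ)$.

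We first show that each column stays uncertain. Changing $u_g$ changes at most $q$ records. By independence of the columns and convexity of the KL divergence,
\[
I(u_g;\bY)\le I\big(u_g;\bY\mid(u_{g'})_{g'\ne g}\big)\le8d\le16p .
\]
Let $v_g=\E\|u_g-\E[u_g\mid\bY]\|_2^2$. The differential entropy of $u_g$ is $p\log(2/\sqrt p)$, and the Gaussian maximizes entropy for a given second moment. Hence
\[
p\log(2/\sqrt p)-16p\le h(u_g\mid\bY)\le\frac p2\log(2\pi e\,v_g/p),
\]
so $v_g\ge c_1$ for a universal $c_1>0$.

Now draw $\bU'$ from the conditional law of $\bU$ given $\bY$, conditionally independently of $\bU$. Then $\E\|u_g-u_g'\|_2^2=2v_g$. Put $\bV=\bU-\bU'$, and let $\xi$ be the norm of the diagonal part of $\bV^T\bV\bS$. That diagonal has entries $S_{gg}\|u_g-u_g'\|_2^2$. By Lemma~\ref{lm:norms} and Jensen's inequality,
\[
\xi\le\|\bV\|_2\|\bV\bS\|,\qquad\xi\le4\|\bS\|,\qquad\E\,\xi\ge2c_1\|\bS\| .
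\]
The last two give $\Pr[\xi\ge c_1\|\bS\|]\ge c_1/4$. By Markov's inequality, $\Pr[\|\bV\|_2>16C_1/c_1]\le c_1/8$. So with probability at least $c_1/8$ we have $\|\bV\bS\|\ge c_2\|\bS\|$, where $c_2=c_1^2/(16C_1)$.

On this event, the upper right block of $\bY$ is at distance at least $c_2\|\bS\|/4$ from $\frac12\bU\bS$ or from $\frac12\bU'\bS$. The pairs $(\bU,\bY)$ and $(\bU',\bY)$ have the same law. Therefore $\|\bY-\bSigma(\bZ)\|\ge c_2\|\bS\|/4$ with probability at least $c_1/16$, and the same holds for some fixed value of $\bU$.
\end{proof}

For $\rho\le d$ we use $q=\lceil\sqrt{d/\rho}\,\rceil$. Then $2\rho q^2\le8d$, so by Lemma~\ref{lm:dp} the hypothesis holds for every $2\rho$-zCDP mechanism. Also $q\le m$ and $q/m\ge\frac12\sqrt{d/D}$.

Every dataset in $\mathcal Z(a)$ has $r_j\le a_j$ for all $j$. So for every $a$, Theorem~\ref{th:main} is minimax optimal over the datasets whose widths are bounded by $a$, and also over those whose sorted norms are bounded by $a$, up to a factor $O(\sqrt{D/d})$ and the additive $4^{-L}$. Here and below, optimality refers to a failure probability smaller than the constant $c$.

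\begin{corollary}\label{cor:trace}
Let $\rho\le d$ and $t\in(0,1]$. For every $\rho$-zCDP mechanism there is a dataset with $\tr\le t$ on which, with probability at least $c$, its Frobenius error is at least
\[
c\,\min\left(t,\ \frac{d^{1/4}\sqrt t}{\rho^{1/4}\sqrt n},\ \frac d{\sqrt\rho\,n}\right).
\]
\end{corollary}

\begin{proof}
Take $a_j^2=\min(1,\max(0,nt-j+1))$, so that $\sum_ja_j^2=nt$. If $nt\le q$, the first entry of $\bR_q(a)$ is $t$. Otherwise at least $\min(d,nt/(2q))$ of its entries equal $q/n$. Apply Lemma~\ref{lm:lower}.
\end{proof}

The three terms are attained by the zero matrix, by \cite[Theorem 1]{DLY22}, and by the Gaussian mechanism, each in the range where it is smallest. This proves \eqref{eq:minimax}.

\subsection{The Neighborhood of an Arbitrary Dataset}

Fix $\X\in\Ball^n$ and label its columns so that $\|X_1\|_2\ge\dots\ge\|X_n\|_2$. For $\eta\in(0,1]$, let
\[
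\mathcal N_\eta(\X)=\big\{\X':\ \|X_j'-X_j\|_2\le\eta\,r_j(\X)\ \text{ and }\ \|X_j'\|_2\le\|X_j\|_2\ \text{ for all }j\big\}.
\]

\begin{theorem}\label{th:lower}
Let $\rho\le d$, $\X\in\Ball^n$ and $\eta\in(0,1]$, and fix a unitarily invariant norm. For every $\rho$-zCDP mechanism $\M$ there is an $\X'\in\mathcal N_\eta(\X)$ such that, with probability at least $c$,
\[
\|\M(\X')-\bSigma(\X')\|\ge c\,\eta^2\sqrt{d/D}\;\|\bR(\X)\| .
\]
Conversely, on each $\X'\in\mathcal N_\eta(\X)$, $\mathrm{WidthCov}$ has error at most $C\|\bR(\X)\|+4^{-L}$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Write $r_j=r_j(\X)$ and let $a_j=\eta r_j/2\le\|X_j\|_2/2$. Let $\overline X_j$ be $X_j$ moved a distance $a_j$ toward the origin. For $\bZ\in\mathcal Z(a)$, both $\overline\X+\bZ$ and $\overline\X-\bZ$ belong to $\mathcal N_\eta(\X)$, and
\[
\bSigma(\bZ)=\tfrac12\bSigma(\overline\X+\bZ)+\tfrac12\bSigma(\overline\X-\bZ)-\bSigma(\overline\X).
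\]
Define $\M'(\bZ)=\frac12\M(\overline\X+\bZ)+\frac12\M(\overline\X-\bZ)-\bSigma(\overline\X)$, using two independent runs. Since $\overline\X$ is fixed, $\M'$ is $2\rho$-zCDP in $\bZ$. By Lemma~\ref{lm:lower}, for some $\bZ$ and with probability at least $c$, its error is at least
\[
c\,\frac qm\|\bR_m(a)\|\ge\frac c8\,\eta^2\sqrt{d/D}\,\|\bR(\X)\| .
\]
The error of $\M'$ is at most the average of the errors of the two runs. So one of the runs has at least this error with probability at least $c/2$. Decreasing $c$ gives the first claim.

For the converse, let $\X'\in\mathcal N_\eta(\X)$, and let $(F,J)$ attain $r_j$. Adding all indices below $j$ to $J$ makes $m\dim F+|J|$ at most $2j-2$. Every remaining index $i$ has $\dist(X_i',F)\le r_j+r_i\le2r_j$. Thus $r_{2j}(\X')\le r_{2j-1}(\X')\le2r_j$, and so $\|\bR(\X')\|_{(s)}\le8\|\bR(\X)\|_{(s)}$ for all $s$. Apply Lemma~\ref{lm:norms} and Theorem~\ref{th:main}.
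\end{proof}

\section{Extension to pure-DP}\label{sec:pure}

The analysis of $\mathrm{PrivLayers}$ relies on Gaussian composition, and we do not obtain a width-sensitive bound under pure-DP. The version that adapts to the norms does carry over, together with its lower bound. Following \cite{DN25,DNM26}, we use the $K$-norm mechanism \cite{HT10} for the nuclear norm. Let $\bW$ be a random symmetric $d\times d$ matrix with density proportional to $\exp(-\|\bW\|_{(d)})$.

\subsection{Concentration Inequalities}

Spectral bounds of order $d$ for such noise are due to \cite{DN25,DNM26}. We include a proof of the form we use.

\begin{lemma}\label{lm:knorm}
For $D\ge d\ge2$, we have $\Pr[\|\bW\|_2>10D]\le e^{-D}$.
\end{lemma}

\begin{proof}
By Weyl's integration formula, the eigenvalues of $\bW$, listed in random order, have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-|\lambda_i|}$. Condition on $\lambda_2,\dots,\lambda_d$ and put $\mu_j=\max(d,|\lambda_j|)$.

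For $s$ uniform on $[-d,d]$, we have $\E\log|s-\lambda_j|\ge\log(\mu_j/(2e))$. Indeed, if $|\lambda_j|\ge2d$ then $|s-\lambda_j|\ge\mu_j/2$, and otherwise we use $\E\log|s-\lambda_j|\ge\E\log|s|=\log(d/e)$. By Jensen's inequality,
\[
\int_{\mathbb R} e^{-|s|}\prod_{j\ge2}|s-\lambda_j|\,ds\ge2d\,e^{-d}\prod_{j\ge2}\frac{\mu_j}{2e}.
\]
On the other hand, $|t-\lambda_j|\le(1+|t|/d)\mu_j\le2e^{|t|/(2d)}\mu_j$. So the conditional density of $\lambda_1$ at $t$ is at most $(4e^2)^de^{-|t|/2}/(2d)$. Integrating and taking a union bound over the eigenvalues gives $\Pr[\|\bW\|_2>10D]\le2(4e^2)^de^{-5D}\le e^{-D}$.
\end{proof}

\subsection{Error Bounds}

Keep $D$ as in \eqref{eq:m}, but now let $m=\lceil D/\varepsilon\rceil$. Form the blocks $\bA_l$ for the layering with all $\bP_l=\mathbf 0$. Draw independent copies $\bW_l$ of $\bW$, and output
\[
\widetilde\bSigma=\frac1n\sum_{l<L}\Big(\bA_l+\frac2\varepsilon\,4^{-l}\,\bW_l-20m\,4^{-l}\bI\Big)_+ .
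\]

\begin{theorem}\label{th:pure}
This mechanism is $\varepsilon$-DP. Let $a_j$ be the $j$th largest record norm of $\X$. With probability at least $1-\beta$, in all unitarily invariant norms,
\[
\|\widetilde\bSigma-\bSigma\|\le C\,\|\bR_m(a)\|+4^{-L}.
\]
Conversely, let $\varepsilon\le d$. For every $a$ and every such norm, every $\varepsilon$-DP mechanism has error at least $c\,\frac dD\|\bR_m(a)\|$ with probability at least $c$ on some dataset in $\mathcal Z(a)$.
\end{theorem}

\begin{proof}
Replacing a record changes the matrices $4^l\bA_l$ by at most $2$ in total nuclear norm. By the triangle inequality, the joint density of the matrices $4^l\bA_l+\frac2\varepsilon\bW_l$ changes by a factor of at most $e^\varepsilon$. The output is a function of these matrices.

By Lemmas~\ref{lm:knorm} and~\ref{lm:soft}, with probability at least $1-Le^{-D}\ge1-\beta$, for all $s$,
\[
\|\widetilde\bSigma-\bSigma\|_{(s)}\le\frac2n\sum_{l<L}4^{-l}\min(20sm,\,n_l)+4^{-L}.
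\]
Since $n_l\le|\{j:a_j>2^{-l-1}\}|$, the sum is at most $C\sum_{j\le sm}a_j^2$, as in \eqref{eq:sum}. We conclude as in Theorem~\ref{th:main}.

For the lower bound, apply Lemma~\ref{lm:lower} with $q=\lceil d/\varepsilon\rceil$. Then $\varepsilon q\le2d$ and $d/(2D)\le q/m\le1$.
\end{proof}

When $\varepsilon\le d$ and $D=O(d)$, the entries of $\bR_m(a)$ are $O(d/(\varepsilon n))$ and sum to at most $\tr$. Up to the additive $4^{-L}$, Theorem~\ref{th:pure} therefore contains the Schatten-$p$ covariance bound of \cite{DNM26},
\[
O\left(\min\left(\frac{d^{1+1/p}}{\varepsilon n},\ \Big(\frac d{\varepsilon n}\Big)^{1-1/p}\tr^{1/p},\ \tr\right)\right).
\]
For $1<p<\infty$, H\"older's inequality on each block sharpens the middle term, replacing $\tr$ by $\frac1n\sum_i\|X_i\|_2^{2p}$.

\end{document}
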